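# Short proofs for mixed Hölder matrices: denoising, Besov norms and Calderón–Zygmund decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ankenman and Leeb studied matrices whose rows and columns carry balanced partition trees. They found the minimax rate for denoising a mixed Hölder matrix and showed that wavelet shrinkage nearly attains it. We give a short proof based on a dimension count: when the Haar functions are listed by size, the $i$-th lives on a folder of measure comparable to $1/i$. This removes the trees from the problem and determines the minimax risk, up to constants, for matrices of every size and shape.

We also derive their equivalence of six Besov norms, and with it the Besov bounds for their Calderón–Zygmund decompositions, from one elementary inequality. The six norms are equivalent exactly when $\alpha>1/p-1$. This enlarges the published range for one norm and shows that the published range for another is too large.

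*Keywords:* mixed Hölder, tree metric, Haar system, minimax risk, Besov space, Calderón–Zygmund decomposition

## 1. Introduction

A matrix can be split into a regular part and a remainder in several ways. Ankenman and Leeb [1] treat two, with regularity measured by a mixed Hölder condition on a product of trees. In the first the remainder is noise, and the main theorem is the minimax rate [1, Theorem 2]. In the second the remainder has small support, controlled by any of several equivalent Besov norms [1, Theorems 5–7]. Neither result contains the other, so we prove both, without using any cited theorem.

Sections 1.1–1.3 review the earlier ideas on which we draw. Section 1.4 explains what has been simplified.

### 1.1. Haar systems on trees

Gavish, Nadler and Coifman [2] characterized Hölder functions on a balanced tree by their Haar coefficients. Gavish and Coifman [3] treated products of trees and obtained a Calderón–Zygmund decomposition from Markov's inequality. Leeb [4] gave related characterizations by martingale differences. Our Lemma 1 and the argument of Section 5.2 come from [1–3], and we claim no novelty for them.

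### 1.2. Estimation over boxes

Bounding a minimax risk from below by independent random signs is Assouad's method [5]. The risk of estimating a Gaussian mean in a box was analyzed by Donoho, Liu and MacGibbon [6]. Our bound for soft thresholding is a form of the oracle inequality of Donoho and Johnstone [7], obtained from the shrinkage property used by Donoho [8]. For mixed smoothness in Euclidean space, see Neumann [9].

### 1.3. Besov spaces and extensions to a tree

On a single space with a grid, Smania [10] proves the equivalence of atomic, Haar and oscillation norms for $p\ge1$ and $0<\alpha<1/p$. Björn, Björn, Gill and Shanmugalingam [11] identify Besov functions on the boundary of a regular tree as traces of Sobolev functions on the tree, again for $p\ge 1$; see also [12]. We borrow this viewpoint, together with the classical discrete Hardy inequality.

For $p<1$, it is customary to replace averages by near-best local approximations [13]. The line $\alpha=1/p-1$ is known to be critical for the Haar system on an interval, and indicators of small intervals detect it; see Oswald [14].

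### 1.4. Contributions of the present paper

The denoising results of [1] use four lemmas and three corollaries on sums over folders and rectangles. They also quote the Varshamov–Gilbert bound, a multiple testing lemma and a thresholding risk bound. The methods of Section 1.2 can replace the quoted results, but they leave the counting of rectangles in an irregular tree untouched. We replace that counting by one dimension argument, Lemma 2. What remains is a sum over pairs of integers.

The proof of the norm equivalence in [1] first treats one tree and then passes to products, using nine lemmas, six propositions and eight corollaries. We use one inequality, Lemma 4, proved directly on the product and for all $p>0$ at once. It applies to *every* extension of a matrix from pairs of points to pairs of folders. Averaging, minimizing and random sampling then produce the different norms. Unlike the results of Section 1.3, this needs no subsequent passage to products, no upper bound on $\alpha$ and no regular branching.

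One assertion of [1, Theorem 5] is false when $\alpha\le1/p-1$. We give a counterexample and prove all the remaining assertions, after correcting two misprints in the definitions. We do not revisit the pointwise risk bounds or the averaging over trees in [1].

## 2. Preliminaries

Let $X$ and $Y$ be finite probability spaces with $n_X$ and $n_Y$ points, and put $n=n_Xn_Y$. The measure of a set $S$ is $|S|$. Fix $\alpha>0$. For any real function $F$ of two arguments, write
$$F[a,b;c,d]=F(a,c)-F(b,c)-F(a,d)+F(b,d).$$

### 2.1. Trees and mixed Hölder functions

A *partition tree* $\mathcal T_X$ is a family of nonempty subsets of $X$, called *folders*. It contains $X$ and all singletons, and any two folders are nested or disjoint. The parent of $I\ne X$ is denoted $I'$. We assume the balance condition
$$0<B_L\le |I|/|I'|\le B_U<1, \tag{1}$$
and the same for a tree $\mathcal T_Y$ on $Y$. In particular, a folder has at most $1/B_L$ children. Constants implicit in $\lesssim$ and $\simeq$ depend only on $B_L$, $B_U$, $\alpha$ and, where it appears, $p$.

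A *rectangle* is a product $R=I\times J$ of folders. It is *proper* if $I\ne X$ and $J\ne Y$. We identify points with singletons and write $\bar f(I,J)$ for the mean of $f$ over $I\times J$.

For $x\ne x'$, the distance $d_X(x,x')$ is the measure of the smallest folder containing both points; $d_Y$ is defined likewise. The *mixed variation* $M(f,\alpha)$ is the least $M$ such that
$$|f[x,x';y,y']|\le M\,d_X(x,x')^\alpha d_Y(y,y')^\alpha\qquad(x\ne x',\ y\ne y').$$
The *mixed Hölder norm* $L(f,\alpha)$ is the largest of $M(f,\alpha)$ and the Hölder($\alpha$) constants of the marginals $\bar f(\cdot,Y)$ and $\bar f(X,\cdot)$.

### 2.2. Haar systems ordered by size

For each non-singleton folder $I$, choose an orthonormal basis of the functions that vanish off $I$, are constant on its children and have mean zero. For a member $\phi$ of this basis, put $I(\phi)=I$. Together with $\phi_1=1$, for which we put $I(\phi_1)=X$, these functions form an orthonormal basis of $L^2(X)$. Number them so that
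$$|I(\phi_1)|\ge|I(\phi_2)|\ge\dots\ge|I(\phi_{n_X})|.$$
Define $\psi_j$ and $J(\psi_j)$ on $Y$ in the same way, and set
$$\Phi_{ij}(x,y)=\phi_i(x)\psi_j(y),\qquad R_{ij}=I(\phi_i)\times J(\psi_j),\qquad \theta_{ij}=\langle f,\Phi_{ij}\rangle .$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every $f$ and every expansion $f=\sum_Ra_R\chi_R$,*
$$M(f,\alpha)\lesssim\max_{R\text{ proper}}\frac{|a_R|}{|R|^{\alpha}},\qquad M(f,\alpha)\lesssim\max_{i,j\ge2}\frac{|\theta_{ij}|}{|R_{ij}|^{\alpha+1/2}}. \tag{2}$$
*Moreover,*
$$L(f,\alpha)\simeq\max_{ij>1}\frac{|\theta_{ij}|}{|R_{ij}|^{\alpha+1/2}}. \tag{3}$$

**Lemma 2.** *If $X$ carries normalized counting measure, then*
$$\frac1i\le|I(\phi_i)|\le\frac1{B_L\,i}\qquad(1\le i\le n_X).$$

For normalized counting measures, therefore, $|R_{ij}|\simeq 1/(ij)$ and
$$L(f,\alpha)\simeq\max_{ij>1}\,(ij)^{\alpha+1/2}|\theta_{ij}|. \tag{4}$$
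Up to constants, a mixed Hölder ball is thus a box whose side lengths do not depend on the trees.

## 3. Matrix denoising

In Sections 3 and 4 both measures are normalized counting measures. Fix $L,\sigma>0$ and let $\mathcal F=\{f:L(f,\alpha)\le L\}$. We observe independent variables $T(x,y)\sim N(f(x,y),\sigma^2)$, where $f\in\mathcal F$ is unknown. By orthonormality, the coefficients $T_{ij}=\langle T,\Phi_{ij}\rangle$ are independent, with
$$T_{ij}\sim N(\theta_{ij},s^2),\qquad s=\sigma/\sqrt n .$$
Put $\beta=2\alpha+1$ and define
$$\rho(s)=s^2+\sum_{ij>1}\min\{s^2,L^2(ij)^{-\beta}\},\qquad r_n=\sigma^{4\alpha/\beta}L^{2/\beta}n^{-2\alpha/\beta}\log\frac{L^2n}{\sigma^2},$$
where the sum is over $i\le n_X$ and $j\le n_Y$.

**Theorem 1.** *For all $n_X$, $n_Y$, $L$ and $\sigma$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2\simeq\rho(s),$$
*the infimum being over all estimators. If $0<C_L\le n_X/n_Y\le C_U$, then $\rho(s)\simeq r_n$ for all $n\ge n_0(\alpha,L,\sigma,C_L,C_U)$.*

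This contains [1, Theorem 2] and the matching upper bound. The different base of the logarithm there affects only the constants. We use the following estimate of a numerical sum, proved in Appendix A.

**Lemma 3.** *Let $s>0$, suppose that $m=(L/s)^{2/\beta}\ge2$, and put $Q=\min\{m,n_X,n_Y,n/m\}$. Then*
$$\tfrac12s^2m\log(Q/2)\le\rho(s)\lesssim s^2m\log m .$$

### 3.1. The upper bound

Estimate $\theta_{ij}$ by $T_{ij}$ if $ij=1$ or $L^2|R_{ij}|^\beta\ge s^2$, and by zero otherwise. For $L\ge s$ this is the estimator of [1]. A retained coefficient contributes $s^2$ to the risk. A discarded one contributes $\theta_{ij}^2\lesssim L^2|R_{ij}|^\beta$, by (3). Since $|R_{ij}|\simeq1/(ij)$, the risk is $\lesssim\rho(s)$.

This argument also applies to independent centered noise of variance at most $\sigma^2$, Gaussian or not.

### 3.2. The lower bound

By (4), there is $c=c(B_L,B_U,\alpha)\in(0,1]$ such that $f\in\mathcal F$ whenever $|\theta_{ij}|\le cL(ij)^{-\beta/2}$ for all $ij>1$. Set
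$$t_{11}=s,\qquad t_{ij}=\min\{s,cL(ij)^{-\beta/2}\}\quad(ij>1).$$
Choose $f\in\mathcal F$ at random by taking $\theta_{ij}=\pm t_{ij}$ with independent fair signs.

Fix an estimator and an index $(i,j)$, and write $t=t_{ij}$. Condition on all other observed coefficients and on any randomization in the estimator. These are independent of $(\theta_{ij},T_{ij})$, and the estimate of $\theta_{ij}$ becomes a function $e(T_{ij})$. Let $q_\pm$ be the densities of $N(\pm t,s^2)$ and let $Z$ be standard normal. Since $(e-t)^2+(e+t)^2\ge2t^2$ and $t\le s$, the conditional mean squared error is
$$\frac12\int\big((e-t)^2q_++(e+t)^2q_-\big)\ge t^2\int\min\{q_+,q_-\}=2t^2\,\mathbb P(Z>t/s)\ge0.3\,t^2 .$$
By Parseval's identity, the average risk is at least $0.3\sum t_{ij}^2\ge0.3c^2\rho(s)$. The maximum risk is no smaller.

### 3.3. The rate

With $m$ as in Lemma 3, we have $s^2m\log m=r_n/\beta$. Let $n\to\infty$ with $C_L\le n_X/n_Y\le C_U$. The logarithms of $m$, $n_X$, $n_Y$ and $n/m$ are then, respectively,
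$$\frac1\beta\log n,\qquad\frac12\log n,\qquad\frac12\log n,\qquad\frac{2\alpha}\beta\log n,$$
up to errors bounded in terms of $\alpha,L,\sigma,C_L,C_U$. Hence $\log(Q/2)/\log m\to\min\{1,2\alpha\}$, and Lemma 3 gives $\rho(s)\simeq r_n$ for $n\ge n_0$. This proves Theorem 1. □

## 4. Adaptation by wavelet shrinkage

Let $n\ge2$, $\tau=s\sqrt{2\log n}$ and $\eta_\tau(z)=\operatorname{sgn}(z)(|z|-\tau)_+$. The estimator
$$\hat f^*=T_{11}+\sum_{ij>1}\eta_\tau(T_{ij})\Phi_{ij}$$
depends on neither $\alpha$ nor $L$.

**Theorem 2.** *For all $\alpha,L>0$ and $f\in\mathcal F$, we have $\mathbb E_f\|\hat f^*-f\|_2^2\lesssim\rho(\tau)$. For $n\ge n_0(\alpha,L,\sigma)$, we have $\rho(\tau)\lesssim(\log n)^{2\alpha/\beta}r_n$.*

**Proof.** If $|w|\le\tau$, then $\eta_\tau(\theta+w)$ lies between $0$ and $\theta$, and within $2\tau$ of $\theta$. As $\eta_\tau$ is 1-Lipschitz, it follows that for every $w$,
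$$|\eta_\tau(\theta+w)-\theta|\le\min\{|\theta|,2\tau\}+(|w|-\tau)_+ .$$
The standard normal density $\varphi$ satisfies $\varphi(u+a)\le e^{-a^2/2}\varphi(u)$ for $u,a\ge0$, so
$$\mathbb E(|Z|-a)_+^2=2\int_0^\infty u^2\varphi(u+a)\,du\le e^{-a^2/2}.$$
Taking $w=sZ$ and $a=\tau/s$ gives
$$\mathbb E\big(\eta_\tau(T_{ij})-\theta_{ij}\big)^2\le8\min\{\theta_{ij}^2,\tau^2\}+2s^2/n .$$
Sum over $ij>1$, add $s^2$ for the constant term, and use (4) and $s\le\tau$. This proves the first claim.

For the second, apply Lemma 3 with $\tau$ in place of $s$. This replaces $m$ by $m_\tau=m(2\log n)^{-1/\beta}$, which lies in $[2,m]$ for large $n$, and $\tau^2m_\tau=(2\log n)^{2\alpha/\beta}s^2m$. □

## 5. Besov norms and Calderón–Zygmund decompositions

We return to arbitrary measures satisfying (1), and fix $0<p<\infty$.

### 5.1. Besov norms on the product

For a proper rectangle $R=I\times J$, put $\delta_Rf=\bar f[I,I';J,J']$. A *child* of a rectangle $I\times J$ is the product of a child of $I$ and a child of $J$. For any rectangle $R$, put
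$$\Delta_Rf=\sum_{P\text{ child of }R}(\delta_Pf)\,\chi_P .$$
This is the tensor product of the martingale differences on the two sides of $R$. It is therefore the orthogonal projection of $f$ onto the span of those $\Phi_{ij}$ with $i,j\ge2$ and $R_{ij}=R$.

We write $N,N_0,\dots,N_4$ for the $p$-th powers of the norms $\|f\|_{\alpha,p},\|f\|^{(0)}_{\alpha,p},\dots,\|f\|^{(4)}_{\alpha,p}$ of [1]:
$$\begin{aligned}
N(f)&=\sum_R|R|^{-\alpha p-1}\int_R\int_R|f[x,x';y,y']|^p\,dx\,dy\,dx'\,dy',\\
N_0(f)&=\sum_{R=I\times J}|R|^{-\alpha p}\int_R|\bar f[x,I;y,J]|^p\,dx\,dy,\\
N_1(f)&=\sum_{i,j\ge2}|R_{ij}|^{1-\alpha p-p/2}|\theta_{ij}|^p,\\
N_2(f)&=\sum_R|R|^{-\alpha p}\|\Delta_Rf\|_p^p,\\
N_3(f)&=\sum_{R\text{ proper}}|R|^{1-\alpha p}|\delta_Rf|^p,\\
N_4(f)&=\inf\Big\{\sum_{R\text{ proper}}|R|^{1-\alpha p}|a_R|^p:\ f=\sum_Ra_R\chi_R\Big\}.
\end{aligned}$$

We have corrected two misprints. The sum defining $N$ is restricted to proper rectangles in [1, (78)], which would give $N(\Phi_{22})=0<N_1(\Phi_{22})$. The exponent in $N_3$ has a misplaced sign in [1, (86)], and we follow the one-variable definition [1, (B.10)].

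**Theorem 3.** *Let $\alpha>0$ and $0<p<\infty$.*

1. *We always have $N\simeq N_4\le N_3\simeq N_2\simeq N_1\simeq N_0$.*
2. *If $\alpha>1/p-1$, and in particular if $p\ge1$, all six quantities are equivalent.*
3. *Suppose $\alpha\le1/p-1$. Let $K\in\mathcal T_X$ and $H\in\mathcal T_Y$ lie $k\ge1$ and $l\ge1$ generations below the roots, and let $f=\chi_{K\times H}$. Then*
$$N_0(f)\gtrsim kl\,|K\times H|^{1-\alpha p},\qquad N_4(f)\le|K\times H|^{1-\alpha p}.$$

The proof is in Appendix B. With maxima in place of sums and integrals, it also gives the equivalence of the six norms for $p=\infty$.

Theorem 5 of [1] asserts that all six norms are equivalent for $p\ge1$, and that $N_0,\dots,N_4$ are equivalent for all $p,\alpha>0$. Parts 1 and 2 prove all of this except the inclusion of $N_4$ when $\alpha\le1/p-1$. Part 3, applied to dyadic trees of growing depth, shows that this inclusion is false. It separates $N_1$ from $N_4$, so it does not depend on the two corrections above.

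The gap is in [1, Lemma 12]. For $p<1$, its auxiliary exponent $s$ must be at most $1$, whereas its applications require $s>1/p-\alpha$.

### 5.2. The decompositions

Consider either of the following families of terms. Each term has a rectangle and a *height* $h$.

* **Indicator case.** The terms $a_R\chi_R$ of any expansion of $f$. The rectangle is $R$, and $h=|a_R||R|^{-\alpha}$ if $R$ is proper, while $h=0$ otherwise.
* **Haar case.** The terms $\theta_{ij}\Phi_{ij}$ with $i,j\ge2$. The rectangle is $R_{ij}$, and $h=|\theta_{ij}||R_{ij}|^{-\alpha-1/2}$.

Summing over the family, define
$$S=\sum h^p\chi_R,\qquad D^p=\sum h^p|R|,\qquad E_\lambda=\{S\ge\lambda\}.$$
Let $b_\lambda$ be the sum of the terms whose rectangles lie in $E_\lambda$, and let $g_\lambda=f-b_\lambda$. The next statement combines Theorems 6 and 7 of [1].

**Theorem 4.** *For every $\lambda>0$, the following hold.*

1. *$M(g_\lambda,\alpha)\le C\lambda^{1/p}$, with $C=C(B_L,B_U,\alpha)$.*
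2. *The function $b_\lambda$ vanishes off $E_\lambda$, and $|E_\lambda|\le D^p/\lambda$.*
3. *The sets $E_\lambda$ decrease as $\lambda$ increases.*
4. *In the Haar case, both marginals of $b_\lambda$ vanish.*

**Proof.** A term with $h^p\ge\lambda$ has its rectangle inside $E_\lambda$. Every term of the family left in $g_\lambda$ therefore has height less than $\lambda^{1/p}$, and (2) gives part 1. Part 2 follows from the definition of $b_\lambda$ and Markov's inequality, since $\int S=D^p$. Part 3 is immediate. Part 4 holds because $\phi_i$ and $\psi_j$ have mean zero for $i,j\ge2$. □

In the Haar case, $D^p=N_1(f)$. In the indicator case, a minimizing expansion gives $D^p=N_4(f)$. Theorem 3 then yields $|E_\lambda|\lesssim\|f\|_{\alpha,p}^p/\lambda$ for every $p>0$.

## 6. Conclusion

Ordering the Haar functions by size turns denoising on a pair of trees into estimation over a box determined by $\alpha$, $L$ and the dimensions of the matrix.

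The Besov norms fall into two groups. The quantities $N_0,\dots,N_3$ measure the energy of the extension of $f$ by averages, while $N$ and $N_4$ measure the least energy of any extension. Averaging is optimal up to a constant, uniformly over balanced trees, exactly when $\alpha>1/p-1$.

## Appendix A. Estimates for trees and sums

**Proof of Lemma 1.** Let $K$ be the smallest folder containing two distinct points $x,x'$. An indicator $\chi_I$, or a Haar function with $I(\phi)=I$, can take different values at these points only if $I\subseteq K$ and $I$ contains one of them. Such folders lie on two chains, along which measures decrease geometrically. Each carries at most $1/B_L$ Haar functions, bounded by $(B_L|I|)^{-1/2}$. Hence
$$\sum_I|I|^\alpha|\chi_I(x)-\chi_I(x')|+\sum_i|I(\phi_i)|^{\alpha+1/2}|\phi_i(x)-\phi_i(x')|\lesssim d_X(x,x')^\alpha . \tag{A.1}$$
The mixed difference of a tensor product is the product of the differences of its factors, and it vanishes if either factor is constant. Multiplying (A.1) by its analogue on $Y$ therefore gives (2). Since $\bar f(\cdot,Y)=\sum_i\theta_{i1}\phi_i$, estimate (A.1) also controls this marginal, and the other is symmetric. This proves $\lesssim$ in (3).

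Conversely, let $i,j\ge2$ and fix $(x',y')\in R_{ij}$. Both factors of $\Phi_{ij}$ have mean zero, and $\|\Phi_{ij}\|_1\le|R_{ij}|^{1/2}$. Thus
$$|\theta_{ij}|=\Big|\int f[x,x';y,y']\,\Phi_{ij}(x,y)\,dx\,dy\Big|\le L(f,\alpha)|R_{ij}|^{\alpha+1/2}.$$
For $i\ge2$ and $j=1$, use $\bar f(x,Y)-\bar f(x',Y)$ in place of the mixed difference. The remaining case is symmetric. □

**Proof of Lemma 2.** The case $i=1$ is clear. Let $i\ge2$ and $t=|I(\phi_i)|$.

Singletons have measure at most $t$, so the maximal folders of measure at most $t$ partition $X$. There are at least $1/t$ of them. Each $\phi_k$ with $k\ge i$ has mean zero and is supported in one of them. Their indicators therefore lie in the span of $\phi_1,\dots,\phi_{i-1}$, and so $1/t\le i-1$.

Now partition $X$ into the maximal folders among those that are singletons or have measure less than $t$. Each has a parent of measure at least $t$, so there are at most $1/(B_Lt)$ of them. None contains $I(\phi_k)$ for any $k\le i$. The independent functions $\phi_1,\dots,\phi_i$ are therefore constant on each, and so $i\le1/(B_Lt)$. □

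**Proof of Lemma 3.** We have
$$\rho(s)/s^2=\sum_{i\le n_X,\ j\le n_Y}\min\Big\{1,\Big(\frac m{ij}\Big)^\beta\Big\}.$$
Since $\beta>1$, comparison with an integral gives $\sum_{j\ge1}\min\{1,(u/j)^\beta\}\lesssim\min\{u,u^\beta\}$ for $u>0$. Taking $u=m/i$, we obtain
$$\rho(s)/s^2\lesssim\sum_{i\le m}\frac mi+\sum_{i>m}\Big(\frac mi\Big)^\beta\lesssim m\log m .$$

For the lower bound, put $a=\max\{1,m/n_Y\}$ and $b=\min\{m,n_X\}$, so that $b/a=Q$. If $a\le i\le b$, then $1\le m/i\le n_Y$. Row $i$ of the sum therefore has $\lfloor m/i\rfloor\ge m/(2i)$ terms equal to $1$. Finally,
$$\sum_{a\le i\le b}\frac1i\ge\log\frac b{\lceil a\rceil}\ge\log\frac Q2.\qquad\square$$

## Appendix B. Extensions and the proof of Theorem 3

### B.1. An inequality for arbitrary extensions

An *extension* of $f$ is a function $F$ on $\mathcal T_X\times\mathcal T_Y$ that agrees with $f$ on pairs of singletons. With $R=I\times J$, define its energy and oscillation by
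$$\mathcal G(F)=\sum_{R\text{ proper}}|R|^{1-\alpha p}|F[I,I';J,J']|^p,\qquad \mathcal V(F)=\sum_R|R|^{-\alpha p}\int_R|F[x,I;y,J]|^p\,dx\,dy .$$

**Lemma 4.** *For every $F$, we have $\mathcal G(F)\simeq\mathcal V(F)$.*

**Proof.** Fix $(x,y)$. List the folders containing $x$ as $\{x\}=I_0\subsetneq I_1\subsetneq\dots\subsetneq X$, and those containing $y$ as $\{y\}=J_0\subsetneq J_1\subsetneq\dots\subsetneq Y$. Whenever the folders involved exist, put
$$w_{kl}=|I_k\times J_l|^{-\alpha},\qquad u_{kl}=F[x,I_k;y,J_l],\qquad v_{kl}=F[I_k,I_{k+1};J_l,J_{l+1}].$$
Then $\mathcal G(F)$ and $\mathcal V(F)$ are the integrals over $(x,y)$ of $\sum|w_{kl}v_{kl}|^p$ and $\sum|w_{kl}u_{kl}|^p$, respectively. We compare these sums at each point, using the identities
$$v_{kl}=u_{k+1,l+1}-u_{k,l+1}-u_{k+1,l}+u_{kl},\qquad u_{kl}=\sum_{i<k,\ j<l}v_{ij}.$$
Neighboring weights are comparable by (1), so the first identity gives $\sum|wv|^p\lesssim\sum|wu|^p$.

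For the reverse inequality, put $q=B_U^{\alpha/2}<1$. By (1), $w_{kl}\le q^{2(k-i+l-j)}w_{ij}$ for $i<k$ and $j<l$. Use half of this decay to sum the second identity:
$$|w_{kl}u_{kl}|\le(1-q)^{-2}\max_{i<k,\ j<l}q^{k-i+l-j}|w_{ij}v_{ij}| .$$
Raise this to the power $p$, bound the maximum by the sum, and sum over $k$ and $l$. The result is
$$\sum|wu|^p\le(1-q)^{-2p}(1-q^p)^{-2}\sum|wv|^p.\qquad\square$$

### B.2. Proof of Theorem 3

**Step 1: the local norms.** Let $R$ have non-singleton sides, and let $P$ range over its children. Then
$$\sum_{i,j\ge2:\,R_{ij}=R}\theta_{ij}^2=\|\Delta_Rf\|_2^2=\sum_P|P||\delta_Pf|^2 .$$
Both sums have at most $B_L^{-2}$ terms, and $|P|\simeq|R|$. Consequently,
$$|R|^{1-p/2}\sum_{i,j\ge2:\,R_{ij}=R}|\theta_{ij}|^p\simeq\sum_P|P||\delta_Pf|^p=\|\Delta_Rf\|_p^p .$$
Multiply by $|R|^{-\alpha p}$ and sum over $R$. Each proper rectangle is a child of exactly one $R$, so $N_1\simeq N_3\simeq N_2$.

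**Step 2: averaging.** The function $\bar f$ is an extension of $f$. By definition, $\mathcal G(\bar f)=N_3(f)$ and $\mathcal V(\bar f)=N_0(f)$. Lemma 4 gives $N_3\simeq N_0$.

**Step 3: minimizing.** The formula $F(I,J)=\sum_{R\supseteq I\times J}a_R$ defines a bijection $a\mapsto F$, since it is triangular under inclusion with ones on the diagonal. The function $F$ extends $f$ exactly when $f=\sum a_R\chi_R$. For proper $I\times J$, inclusion–exclusion gives $F[I,I';J,J']=a_{I\times J}$. Hence, with $F$ ranging over the extensions of $f$,
$$N_4(f)=\inf_F\mathcal G(F)\simeq\inf_F\mathcal V(F). \tag{B.1}$$
Taking $F=\bar f$ shows that $N_4\le N_3$.

**Step 4: sampling.** Independently choose a random point $\xi_I$ in each $I\in\mathcal T_X$ and $\zeta_J$ in each $J\in\mathcal T_Y$, according to the normalized measure on that folder. Then $F(I,J)=f(\xi_I,\zeta_J)$ is an extension, and
$$F[x,I;y,J]=f[x,\xi_I;y,\zeta_J].$$
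Thus $\mathbb E\,\mathcal V(F)=N(f)$, and so $\inf_F\mathcal V(F)\le N(f)$.

Conversely, every extension $F$ satisfies
$$f[x,x';y,y']=F[x,I;y,J]-F[x',I;y,J]-F[x,I;y',J]+F[x',I;y',J].$$
Taking $p$-th powers, integrating over $R\times R$ and summing gives $N(f)\le4^{p+1}\mathcal V(F)$. By (B.1), $N\simeq N_4$. This proves part 1.

**Step 5: comparing the two groups.** The number $\bar f[x,I;y,J]$ is the mean of $f[x,x';y,y']$ over $(x',y')\in I\times J$. For $p\ge1$, Jensen's inequality therefore gives $N_0\le N$, which proves part 2 in this case.

Now let $p<1$, and put $\gamma=\alpha p+p-1$. For any rectangle $K\times H$, we have $N_0(\chi_{K\times H})=W(K)W(H)$, where
$$W(K)=\sum_I|I|^{-\alpha p}\int_I\Big|\chi_K-\frac{|K\cap I|}{|I|}\Big|^p$$
and $W(H)$ is defined likewise on $Y$. Only folders $I\supsetneq K$ contribute; in particular, $W(X)=0$. For such a folder, put $t=|K|/|I|\le B_U$. The integral equals
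$$|I|\big(t(1-t)^p+(1-t)t^p\big),$$
which lies between $(1-B_U)|I|t^p$ and $2|I|t^p$. Hence
$$W(K)\simeq|K|^{1-\alpha p}\sum_{I\supsetneq K}\Big(\frac{|K|}{|I|}\Big)^{\gamma}. \tag{B.2}$$

If $\alpha>1/p-1$, then $\gamma>0$, and the sum in (B.2) is bounded by a geometric series. So $N_0(\chi_R)\lesssim|R|^{1-\alpha p}$ for proper $R$, while $N_0(\chi_R)=0$ otherwise. Since $p<1$, the functional $N_0$ is subadditive. Every expansion of $f$ therefore satisfies
$$N_0(f)\le\sum_R|a_R|^pN_0(\chi_R)\lesssim\sum_{R\text{ proper}}|R|^{1-\alpha p}|a_R|^p .$$
Thus $N_0\lesssim N_4$, which completes part 2.

If $\alpha\le1/p-1$, then $p<1$ and $\gamma\le0$, so each term of the sum in (B.2) is at least $1$. There are $k$ terms for $K$ and $l$ for $H$, which gives the lower bound in part 3. The one-term expansion of $\chi_{K\times H}$ gives the upper bound. □
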